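# Scaling laws for noisy consensus under a budget on entropy production

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state disagreement of a symmetric linear consensus protocol is given by a Kemeny constant. We determine how much entropy production it takes to do better. We work in continuous time, with equal white noise at all agents, and allow protocols to be nonlinear and to have memory.

Among protocols whose mean stiffness is at most a given Laplacian, the least disagreement at entropy production $\sigma$ per agent is exactly a water-filling of the Laplacian spectrum. This holds on every graph, and local protocols with fast internal states approach the optimum. On bounded-degree graphs the same function is, up to a constant, a lower bound for all nearest-neighbor protocols with bounded slopes. It is attained up to a constant with bounded gains when the spectral dimension exceeds one.

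For large networks and small $\sigma$, the law is of order $\sigma^{-1/3}$ on the line and is $\frac1{8\pi}\log(1/\sigma)+O(1)$ on the two-dimensional grid. On the line, linear protocols with bounded gains lose a further factor between a logarithm and its square.

## I. Introduction

Agents that measure only their positions relative to their neighbors can agree on a common value, or hold a formation, by averaging. If they are disturbed by noise, the agreement is approximate. In continuous time the basic model is
$$dx=-Lx\,dt+\sqrt2\,dW, \tag{1}$$
where $L$ is the Laplacian of a connected graph on $n$ nodes, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. In steady state, the mean square deviation from the average is $K/n$ per agent. Here $K=\sum_{k\ge2}1/\lambda_k$ is the Kemeny constant of the random walk generated by $-L$. The ratio $K/n$ has order $n$ on the line and $\log n$ on the two-dimensional grid.

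Jadbabaie and Olshevsky [1] derived the discrete-time form of this identity from a hitting-time formula for reversible chains. They applied it to formation control and asked what can be said without reversibility.

Asymmetric weights can improve on (1), but at a price that these formulas do not show. The process (1) is time-reversible, and its forces do no net work. A protocol that is not a gradient flow does work for as long as it runs. The rate of this work is its *entropy production*, the standard measure of distance from reversibility. We ask how much disagreement a given entropy production can remove.

The answer has a simple form. Reducing the variance of the $k$th mode from $1/\lambda_k$ to $1/\mu$ costs entropy at rate $4(\mu-\lambda_k)$, and the costs of different modes add. At fixed stiffness, nonlinearity, memory and centralized computation do not lower this price.

### A. Literature review

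Formulas and bounds for the disagreement of linear protocols appear in [1]–[3], and bounds for nonreversible weights in [4]. The dependence on dimension was found in [5] and extended to fractals in [6]. Asymmetric gains improve the scaling of a platoon with a leader [7]. One additional state per agent does not help spatially invariant controllers that use relative measurements [8]. These works concern linear dynamics and do not measure the irreversibility they use.

For entropy production in general we refer to [9]. The cost of maintaining a prescribed state is studied in [10], and that of synchronizing a particular model of oscillators in [11]. Broken detailed balance in noisy opinion dynamics is studied in [12]. Closest in spirit is Gopalakrishnan [13], who bounds the entropy production that local dynamics need to maintain a state with a long Markov length. We know of no earlier optimal trade-off between entropy production and disagreement on a graph.

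Several ingredients are borrowed. Our lower bound extends to irreversible dynamics the integration by parts behind the classical Mermin–Wagner theorem [14], and uses Cauchy–Schwarz much as the entropic bounds of [15] do. Antisymmetric drifts and nonreciprocal auxiliary variables appear in [16], [17]. The use of waves to speed up averaging goes back at least to [18].

### B. Our contributions

First, we find the exact trade-off $D(\sigma)$ on every weighted graph, for protocols whose mean stiffness is at most $L$ (Theorem 1). The Kemeny formula is the endpoint $\sigma=0$. The protocols that approach this curve are local, but they use many, arbitrarily fast, internal states.

Second, on bounded-degree graphs we replace the stiffness assumption by a bound on the slopes of the nearest-neighbor interactions, at the cost of a constant factor (Theorem 5). In one and two dimensions, bounded disagreement therefore requires entropy production proportional to $n$.

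Third, we give a protocol with bounded gains and $O(\log n)$ internal states per link, all as noisy as the agents (Theorem 7). It is optimal up to a constant on bounded-degree graphs of spectral dimension greater than one. On the two-dimensional grid it has the optimal leading constant. On the line it loses a squared logarithm, and we prove that every linear local protocol with bounded gains loses at least one logarithm (Theorem 9).

### C. The organization of this paper

Section II states and proves the exact trade-off and the general lower bound. Section III treats bounded gains. Section IV works out examples, Section V treats formation control, and Section VI lists open questions.

## II. Disagreement and entropy production

Let $G$ be a connected graph on $n\ge2$ nodes with positive symmetric weights and Laplacian $L$. Sums over eigenvalues run over $k=2,\dots,n$. The letters $c,C$ denote positive constants, and $\simeq$ denotes equality up to constant factors.

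The state is $z=(x,\zeta)$, where $x\in\mathbb R^n$ holds the positions and $\zeta$ holds finitely many internal *registers*. A *protocol* is an equation
$$dz=b(z)\,dt+\sqrt2\,dW, \tag{2}$$
where $W$ is a standard Brownian motion and $b$ is continuously differentiable with bounded Jacobian $b'$.

Only relative positions are available. That is, $b(z+t\iota)=b(z)$ for all real $t$, where $\iota=(\mathbf 1,0)$. Let $e=x-\frac1n\mathbf 1\mathbf 1^Tx$. Then $(e,\zeta)$ is a diffusion on $\iota^\perp$. *We assume throughout that it has a stationary law with finite second moments.* Expectations refer to this law.

We use the following theorem of Bogachev and Röckner [19]. A stationary law of a diffusion with noise $\sqrt2\,dW$ and square-integrable drift has a density $\rho\in W^{1,1}$. Moreover, $s=\nabla\rho/\rho$ is the orthogonal projection of the drift, in $L^2(\rho)$, onto the closure of the gradients of test functions. We apply this on $\iota^\perp$. In particular, $E[s^T(b-s)]=0$.

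The disagreement and the entropy production per agent are
$$\delta_{\rm ss}=\frac1nE|e|^2,\qquad \sigma_{\rm ss}=\frac1nE|b-s|^2 .$$
Integration by parts gives $n\sigma_{\rm ss}=E[|b|^2+\operatorname{div}b]$, the mean power supplied by the forces. For a linear drift, $\sigma_{\rm ss}=0$ exactly when its matrix is symmetric.

Put $A=-E[b']$, and pad vectors in $\mathbb R^n$ with zeros when needed.

- The protocol has **stiffness at most $L$** if $f^TAf\le f^TLf$ for all $f\in\mathbf 1^\perp\subset\mathbb R^n$.
- It is **local** if each register is held by an agent, and the drift of each variable of agent $i$ depends only on the differences $x_j-x_i$ for neighbors $j$ and on registers held within distance two.
- Its **gain** is $\sup_z\|b'(z)\|$, in operator norm.

Some bound on stiffness is necessary, since multiplying $L$ in (1) by a large number reduces the disagreement at no cost. The bound above holds whenever the drift of $x$ is $-Lx+u(\zeta)$, whatever the registers compute. It holds for odd pairwise interactions whose slopes are at most the link weights. It also holds for balanced directed weights whose symmetrization is $L$.

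Define
$$D(\sigma)=\min\Big\{\frac1n\sum_k\frac1{\lambda_k+t_k}\;:\;t_k\ge0,\ \ \frac4n\sum_kt_k\le\sigma\Big\}. \tag{3}$$
The minimizer is $t_k=(\mu-\lambda_k)_+$ for a suitable level $\mu$. Hence
$$D(\sigma)=\Phi(\mu):=\frac1n\sum_k\frac1{\max(\lambda_k,\mu)}\qquad\text{when}\qquad\sigma=\frac4n\sum_k(\mu-\lambda_k)_+ . \tag{4}$$
The function $D$ is continuous and nonincreasing, and $D(0)=K/n$.

**Theorem 1 (The Exact Trade-off).** *Every protocol with stiffness at most $L$ satisfies*
$$n\sigma_{\rm ss}\ \ge\ 4\sum_k\Big(\frac1{\nu_k}-\lambda_k\Big)_+, \tag{5}$$
*where $\nu_2\ge\dots\ge\nu_n$ are the eigenvalues of $\Sigma=E[ee^T]$ on $\mathbf 1^\perp$. For every $\sigma\ge0$,*
$$\inf\{\delta_{\rm ss}:\ \text{stiffness at most }L,\ \ \sigma_{\rm ss}\le\sigma\}=D(\sigma).$$
*The infimum is the same over linear local protocols with at most $n-1$ registers per agent and unrestricted gain.*

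Thus the best use of the budget is to bring the slowest modes down to a common variance and to leave the others alone. The same allocation appears as reverse water-filling in Gaussian rate-distortion theory.

### A. Proof of Theorem 1

In a reversible system $b=s$, so the Fisher information $E[ss^T]$ equals the stiffness, and the Cramér–Rao inequality bounds the covariance. In general we run this argument with the midpoint of $b$ and $s$. Put
$$v=b-s,\qquad Z=\tfrac12(b+s),\qquad V=E[vv^T],\qquad M=E[ZZ^T].$$
Note that $\operatorname{Tr}V=n\sigma_{\rm ss}$. Let $S$ and $N$ be the symmetric and antisymmetric parts of $A$.

**Lemma 2 (Moment Identities).** *We have*
$$A=E[bs^T],\qquad M=S+\tfrac14V,\qquad N=\tfrac12E[vZ^T-Zv^T]. \tag{6}$$
*For every quadratic function $U$ of $(e,\zeta)$,*
$$E[v^T\nabla U]=0\qquad\text{and}\qquad n\sigma_{\rm ss}\le E|b-\nabla U|^2. \tag{7}$$

*Proof.* If $g$ is Lipschitz on $\iota^\perp$, then $g\rho$, $g\nabla\rho$ and $\rho\nabla g$ are integrable. Hence $E[gs]=-E[\nabla g]$. Applying this to the coordinates of $b$ gives $A=E[bs^T]$. Substituting $b=Z+v/2$ and $s=Z-v/2$ gives the rest of (6).

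By Itô's formula and stationarity, $E[b^T\nabla U+\operatorname{div}\nabla U]=0$. Integration by parts turns this into $E[v^T\nabla U]=0$. So $v$ is orthogonal to both $s$ and $\nabla U$, and the inequality follows from $b-\nabla U=v+(s-\nabla U)$. ∎

**Lemma 3 (A Covariance Bound Without Reversibility).** *Let $\beta>0$ and $T\succeq0$. If $f^TMf\le f^T(\beta L+T)f$ for all $f\in\mathbf 1^\perp$, then*
$$\sum_k\Big(\frac1{\nu_k}-\beta\lambda_k\Big)_+\le\operatorname{Tr}T,\qquad \delta_{\rm ss}\ge\frac1\beta D\Big(\frac{4\operatorname{Tr}T}{\beta n}\Big).$$

*Proof.* We work on $\mathbf 1^\perp$. There $\Sigma$ is invertible, because $e$ has a density. Compressing $T$ to this space does not increase its trace.

For $f\in\mathbf 1^\perp$ put $Rf=-E[(f^TZ)\,e]$. Integration by parts gives $E[(f^Ts)(f^Te)]=-|f|^2$. Equation (7) with $U=(f^Te)^2$ gives $E[(f^Tv)(f^Te)]=0$. Since $Z=s+v/2$, we get $f^TRf=|f|^2$, and therefore $|Rf|\ge|f|$.

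Projecting the random variable $f^TZ$ onto the span of the coordinates of $e$ gives
$$(Rf)^T\Sigma^{-1}(Rf)\le f^TMf .$$
Let $\lambda_2'\le\dots\le\lambda_n'$ be the eigenvalues of $\beta L+T$. If $f$ lies in the span of the eigenvectors for $\lambda'_2,\dots,\lambda'_k$, the right side is at most $\lambda_k'|f|^2\le\lambda'_k|Rf|^2$. As $R$ is injective, the min-max principle gives $1/\nu_k\le\lambda_k'$.

Finally, $\lambda_k'\ge\beta\lambda_k$ and $\sum_k(\lambda_k'-\beta\lambda_k)\le\operatorname{Tr}T$. This proves the first claim. The second follows by taking $t_k=\lambda_k'/\beta-\lambda_k$ in (3). ∎

For the converse we couple the positions antisymmetrically to fast registers.

**Lemma 4 (Fast Registers).** *Let $B\mathbf 1=0$, let $H$ be symmetric positive definite, and put $T=B^TH^{-1}B$. Consider the drift*
$$b_x=-Lx-gB^T\zeta,\qquad b_\zeta=gBx-g^2H\zeta .$$
*As $g\to\infty$, we have $\Sigma\to(L+T)^{-1}$ on $\mathbf 1^\perp$ and $\limsup n\sigma_{\rm ss}\le4\operatorname{Tr}T$.*

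*Proof.* The symmetric part of $A$ is positive definite on $\iota^\perp$, so there is a stationary Gaussian law. Put $Y=gE[\zeta e^T]$ and $X=g^2E[\zeta\zeta^T]$. The Lyapunov equation reads
$$\begin{aligned}
L\Sigma+\Sigma L+B^TY+Y^TB&=2I,\\
HY-B\Sigma+g^{-2}(YL+XB)&=0,\\
HX+XH-BY^T-YB^T&=2I .
\end{aligned}$$
At $g^{-2}=0$ this linear system is nonsingular. Indeed, the second equation determines $Y$ from $\Sigma$, and the other two become Lyapunov equations for the positive definite matrices $L+T$ and $H$. The solution is
$$\Sigma=(L+T)^{-1},\qquad Y=H^{-1}B\Sigma,\qquad X=H^{-1}+H^{-1}B\Sigma B^TH^{-1}.$$
By continuity these are the limits as $g\to\infty$. In particular, the covariance of $g\zeta-H^{-1}Be$ tends to $H^{-1}$.

Now take $U=-\frac12e^TLe-e^TTe+g\zeta^TBe-\frac12g^2\zeta^TH\zeta$. Then
$$b-\nabla U=\big(-2B^T(g\zeta-H^{-1}Be),\ 0\big),$$
and (7) gives the bound on $\sigma_{\rm ss}$. ∎

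*Proof of Theorem 1.* If the stiffness is at most $L$, then (6) shows that Lemma 3 applies with $\beta=1$ and $T=V/4$. This proves (5) and the bound $\delta_{\rm ss}\ge D(\sigma_{\rm ss})$.

For $\sigma=0$, protocol (1) attains the bound. Otherwise fix a level $\mu>\lambda_2$, and let $\phi_k$ be orthonormal eigenvectors of $L$. For each $k$ with $\lambda_k<\mu$, give every agent one register, and on this layer of registers set
$$B_k=\frac{\sqrt{\mu-\lambda_k}}{\lambda_k}\operatorname{diag}(\phi_k)\,L,\qquad H_k=\frac1nI+\theta L .$$
Stack the $B_k$ to form $B$, and let $H$ be block diagonal with blocks $H_k$. The protocol of Lemma 4 is then local and has stiffness $L$.

We have $B_k^T\mathbf 1=\sqrt{\mu-\lambda_k}\,\phi_k$, and $H_k^{-1}\to\mathbf 1\mathbf 1^T$ as $\theta\to\infty$. Thus
$$T\to\sum_k(\mu-\lambda_k)_+\phi_k\phi_k^T .$$
Choosing $\theta$ large and then $g$ large, we approach the point (4). To respect the budget, apply this to budgets slightly below $\sigma$ and use the continuity of $D$. ∎

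### B. Protocols with bounded slopes

Unbalanced interactions need not have stiffness bounded by a fixed multiple of $L$. The excess, however, must also be paid for in entropy.

**Theorem 5 (A Lower Bound for Nearest-Neighbor Protocols).** *Let $G$ have unit weights and maximum degree $\Delta$, and let $\kappa\ge1$. Suppose that the drift $b_i$ of each position depends only on the registers and on the differences $x_j-x_i$ for neighbors $j$, with $|\partial b_i/\partial x_j|\le\kappa$. The registers are unrestricted. Then for every $\varepsilon\in(0,1]$,*
$$\delta_{\rm ss}\ge\frac1{(1+\varepsilon)\kappa}\,D\Big(\frac{3\Delta^2}{\varepsilon}\sigma_{\rm ss}\Big).$$

*Proof.* Since $A\iota=0$, for $f\in\mathbb R^n$ we have, summing over edges,
$$\begin{aligned}
f^TAf&=-\sum_{\{i,j\}}\Big[S_{ij}(f_i-f_j)^2+N_{ij}(f_i-f_j)(f_i+f_j)\Big]\\
&\le(1+\varepsilon)\kappa\,f^TLf+\sum_{\{i,j\}}\frac{N_{ij}^2}{4\varepsilon\kappa}(f_i+f_j)^2 .
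\end{aligned}$$
Write the last sum as $f^TT'f$.

We claim that $N_{ij}^2\le\kappa\Delta(V_{ii}+V_{jj})$. If $V_{ii}$ or $V_{jj}$ exceeds $\kappa$, this follows from $|N_{ij}|\le\kappa$. Otherwise (6) gives $M_{ii},M_{jj}\le\kappa\Delta+\kappa/4$. By (6) and Cauchy–Schwarz, $N_{ij}^2\le\frac12(V_{ii}M_{jj}+V_{jj}M_{ii})$, and the claim follows again.

Hence $\operatorname{Tr}T'\le\Delta^2n\sigma_{\rm ss}/(2\varepsilon)$. Apply Lemma 3 with $\beta=(1+\varepsilon)\kappa$ and $T=T'+V/4$. ∎

The next lemma shows that constant factors in the budget cost only constant factors in $D$. It also makes $D$ easy to estimate.

**Lemma 6 (A Simpler Parametrization).** *For $t\ge1$ we have $D(t\sigma)\ge D(\sigma)/t$. For $\mu>0$,*
$$\tfrac34\Phi(\mu)\le D\big(\mu^2\Phi(\mu)\big)\le4\Phi(\mu).$$

*Proof.* The first claim follows by dividing the $t_k$ in (3) by $t$. The lower bound follows from
$$\frac1{\lambda_k+t_k}\ge\frac1{\max(\lambda_k,\mu)}-\frac{t_k}{\mu^2}.$$
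The budget in (4) is at most $4\mu^2\Phi(\mu)$, so $D(4\mu^2\Phi(\mu))\le\Phi(\mu)$. The first claim now gives the upper bound. ∎

## III. Protocols with bounded gain

The registers of Lemma 4 carry information across the graph almost instantly. We now bound the gain. In this section $G$ has unit weights and maximum degree $\Delta$.

Fix $\mu\ge\lambda_2$ and put $J=\lceil\log_2(\mu/\lambda_2)\rceil$. For $0\le j\le J$ let
$$\gamma_j=2^{-j}\mu,\qquad a_j^2=\frac{\mu}{24}\Big(\frac1{J+1}+\frac1{(j+1)(j+2)}\Big),$$
so that $\sum_ja_j^2\le\mu/12$. Let $\Gamma$ be an oriented incidence matrix, with $L=\Gamma^T\Gamma$.

Each agent has one register, and these form a vector $y$. Each link has $J+1$ registers, held at one of its ends, and these form vectors $\xi_0,\dots,\xi_J$. With $F=\Gamma^T\sum_ja_j\xi_j$, the drifts are
$$\begin{aligned}
b_x&=-Lx+F-2\mu y,\\
b_y&=-(L+\mu I)y+F,\\
b_{\xi_j}&=-(\Gamma\Gamma^T+\gamma_jI)\xi_j+a_j\Gamma(x+y).
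\end{aligned} \tag{8}$$
This protocol is linear and local. It has stiffness $L$ and gain at most $C(\Delta+\mu)$.

Every coupling in (8) is reciprocal except the weak term $-2\mu y$ inside each agent. That term makes an agent move against a slowly varying force $F$. As a result the slow modes travel as waves, which the link registers damp at every scale. The fast modes are barely affected and dissipate little.

**Theorem 7 (Performance with Bounded Gain).** *Let $\Lambda(\lambda)=\min\{J+1,\ (1+\log(\mu/\lambda))^2\}$. There are absolute constants $C$ and $C_*\ge1$ such that protocol (8) satisfies $\sigma_{\rm ss}\le C_*\mu^2\Phi(\mu)$ and*
$$\delta_{\rm ss}\le\Phi(\mu)+\frac Cn\sum_{\lambda_k>\mu}\frac{\sqrt\mu}{\lambda_k^{3/2}}+\frac Cn\sum_{\lambda_k\le\mu}\frac{\Lambda(\lambda_k)}{\sqrt{\lambda_k\mu}} . \tag{9}$$

Let $\mathcal N(\lambda)$ count the nonzero eigenvalues of $L$ that are at most $\lambda$. We say that a family of graphs has *spectral dimension greater than one* if, for some fixed $d_s>1$ and $C_0$,
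$$\mathcal N(\lambda)\le C_0(\lambda/\mu)^{d_s/2}\,\mathcal N(\mu)\qquad\text{for all }0<\lambda\le\mu\le1. \tag{10}$$

**Corollary 8 (Order-Optimality).** *Assume (10). For every $\sigma\in[0,1]$ there is a linear local protocol with stiffness $L$, gain at most $C\Delta$, one register per agent and $O(\log n)$ per link, such that $\sigma_{\rm ss}\le\sigma$ and $\delta_{\rm ss}\le C'D(\sigma)$. The constant $C'$ depends only on $\Delta$, $d_s$ and $C_0$.*

### A. Proofs of Theorem 7 and Corollary 8

*Proof of Theorem 7.* The singular value decomposition of $\Gamma$ splits (8) into independent systems. The components of the $\xi_j$ in $\ker\Gamma^T$ are stable and decoupled. The component of $y$ along $\mathbf 1/\sqrt n$ has variance $1/\mu$. For each eigenvalue $\lambda>0$ there remains a copy of (8) with scalars $x,y,\xi_j$ and with $\Gamma$ replaced by $\sqrt\lambda$. We study this copy.

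**Stability.** In the coordinates $u=x-2y$ and $\eta=\sqrt3\,y$, the drifts of $u$, $\eta$ and $\xi_j$ are
$$-\lambda u-F,\qquad-(\lambda+\mu)\eta+\sqrt3F,\qquad-(\lambda+\gamma_j)\xi_j+a_j\sqrt\lambda\,(u+\sqrt3\eta).$$
The coupling between $u$ and $\xi$ is antisymmetric. The remaining cross term satisfies $2\sqrt3|\eta F|\le\frac12\mu\eta^2+\frac12\lambda|\xi|^2$. So the symmetric part of the drift matrix is at most $-\frac\lambda2I$. The noise covariance in these coordinates is at most eight times the original one. Hence the system is stable, and
$$\operatorname{Cov}(u,\eta,\xi)\preceq\frac{16}\lambda I . \tag{11}$$

**Transfer functions.** At frequency $\omega$ put $p=\lambda+\mathrm i\omega$ and
$$\chi=\sum_j\frac{\lambda a_j^2}{p+\gamma_j},\qquad Q=\sum_j\frac{\lambda a_j^2}{|p+\gamma_j|^2},\qquad h=p+\chi,\qquad\theta=\frac{3\chi}{p+\mu}.$$
Both $|p\chi|$ and $|p|^2Q$ are at most $\lambda\mu/12$. Therefore $|p\theta|\le\lambda/4$ and $|\theta|\le1/4$. Also
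$$\operatorname{Re}h\ge\lambda(1+Q),\qquad\operatorname{Im}h=\omega(1-Q),\qquad\int_{\mathbb R}\frac{\operatorname{Re}h}{|h|^2}\,d\omega=\pi . \tag{12}$$
The integral follows by closing the contour. Indeed, $1/h$ is a rational function of $\mathrm i\omega$ with no poles in the closed right half-plane, and it is asymptotic to $1/(\mathrm i\omega)$.

Let $w_x,w_y,w_j$ be the white noises, and let $w=\sqrt\lambda\sum_ja_jw_j/(p+\gamma_j)$. The equations of motion are
$$pu=-F+w_x-2w_y,\qquad(p+\mu)y=F+w_y,\qquad F=\chi(u+3y)+w .$$
Eliminating $F$ gives
$$(h-p\theta)u=(1-\theta)(w_x-2w_y)-\theta w_y-w,\qquad y=\frac{w_x-w_y-pu}{p+\mu}.$$
Since $|h-p\theta|\ge\frac34|h|$, the spectral density of $u$ is at most $C(1+Q)/|h|^2$.

**Entropy production.** From $|p|^2\le|p||h|+\lambda\mu/12$ we get $|p|^2(1+Q)\le|h|^2+\lambda\mu/4$. By (12), $\int|h|^{-2}d\omega\le\pi/\lambda$. Hence
$$E[y^2]\le C\int\frac{1+\lambda\mu/|h|^2}{|p+\mu|^2}\,d\omega\le\frac C{\lambda+\mu}. \tag{13}$$
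Without the term $-2\mu y$, the full drift (8) is the gradient of a quadratic function of $(e,\zeta)$. So (7) and (13) give
$$n\sigma_{\rm ss}\le4\mu^2\Big(\frac1\mu+\sum_k\frac C{\lambda_k+\mu}\Big)\le C_*\,n\mu^2\Phi(\mu).$$
The last step uses $n\Phi(\mu)\ge1/\mu$, which holds because $\lambda_2\le\mu$.

**Fast modes.** Let $\lambda>\mu$. By (11) and (13), $E(F-2\mu y)^2\le C\mu$. Variation of constants in the equation for $x$ and Minkowski's inequality give
$$(E[x^2])^{1/2}\le\lambda^{-1/2}+C\sqrt\mu/\lambda .$$
Thus $E[x^2]\le1/\lambda+C\sqrt\mu/\lambda^{3/2}$.

**Slow modes.** Let $\lambda\le\mu$, and put $\omega_0=\sqrt{\lambda\mu}$ and $\Lambda=\Lambda(\lambda)$. For every $t\in[\lambda,\mu]$ there is a $j$ with
$$t/2\le\gamma_j\le t\qquad\text{and}\qquad a_j^2\ge c\mu/\Lambda . \tag{14}$$
We split the integral of $(1+Q)/|h|^2$ into three parts.

1. If $|\omega|>\omega_0$, then $Q\le1/12$ and the integrand is at most $2/\omega^2$. This part contributes at most $4/\omega_0$.
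2. Suppose $|\omega|\le\omega_0$ and $Q\le2$. The term of $\chi$ given by (14) with $t=\omega_0$ shows that $\operatorname{Re}h\ge c\omega_0/\Lambda$. By the integral in (12), this part contributes at most $C\Lambda/\omega_0$.
3. Suppose $|\omega|\le\omega_0$ and $Q>2$. By (12), $|h|\ge|p|Q/2$, so the integrand is at most $6/(|p|^2Q)$. The term of $Q$ given by (14) with $t=\lambda$ shows that $|p|^2Q\ge c\omega_0^2/\Lambda$. This part also contributes at most $C\Lambda/\omega_0$.

Hence $E[u^2]\le C\Lambda/\omega_0$. By (13) the same bound holds for $x=u+2y$. Summing over the modes gives (9). ∎

*Proof of Corollary 8.* For $\sigma=0$ use (1). Otherwise choose $\mu$ with $C_*\mu^2\Phi(\mu)=\sigma$. Lemma 6 gives $\Phi(\mu)\le CD(\sigma)$. Since $\lambda_n\le2\Delta$ and $\sigma\le1$, we have $\mu\le2\Delta$, and (10) extends to this range with a larger constant.

If $\mu<\lambda_2$, use (1), whose disagreement is then $\Phi(\mu)$. Otherwise use (8), and note that $J=O(\log n)$ because $\lambda_2\ge n^{-2}$.

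The second term of (9) is at most $C\Phi(\mu)$. For the third, the interval $(2^{-r-1}\mu,2^{-r}\mu]$ contains at most $C'2^{-rd_s/2}\mathcal N(\mu)$ eigenvalues. Each contributes at most $C(r+1)^22^{r/2}/(n\mu)$. Since $d_s>1$, the sum over $r\ge0$ is at most $C'\mathcal N(\mu)/(n\mu)\le C'\Phi(\mu)$. ∎

### B. The line loses a logarithm

Corollary 8 does not extend to dimension one.

**Theorem 9 (A Lower Bound on the Line).** *Let $G$ be the line and let $n^{-3}\le\sigma\le1$. Every linear local protocol with gain at most $\kappa$ and $\sigma_{\rm ss}\le\sigma$, with any number of registers, satisfies*
$$\delta_{\rm ss}\ge c_\kappa\,\sigma^{-1/3}\log(2n\sigma^{1/3}).$$

The idea is that most stretches of length $\sigma^{-1/3}$ are nearly reversible. A Caccioppoli-type estimate then limits the flux through each of them.

*Proof.* Constants may depend on $\kappa$. Let $\ell=\lceil10\sigma^{-1/3}\rceil$. On the line $\lambda_k\simeq(k/n)^2$, so Lemma 6 gives $D(\sigma)\simeq\sigma^{-1/3}$. By Theorem 5 we may therefore assume $n\ge10^7\ell$.

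Cut the line into consecutive windows of $7\ell$ agents, ignoring any remainder. Call a window *quiet* if the diagonal entries of $V$ over all its variables sum to at most $C_1\ell^{-2}$. Since $\operatorname{Tr}V\le Cn\ell^{-3}$, we can fix $C_1$ so that 99% of the windows are quiet.

**Estimates in a quiet window.** Let $I$ be quiet, with sites numbered $0,\dots,7\ell-1$. For vectors $f$ supported on the variables of $I$, we have $f^TVf\le C_1\ell^{-2}|f|^2$ and $f^TMf\le C|f|^2$. By (6), the compression of $N$ to $I$ has norm at most $C/\ell$.

Next, both $E(f^Tb)^2$ and $E(f^Ts)^2$ are at most $2f^TMf+\frac12f^TVf=2f^TAf+f^TVf$. Since $A=E[bs^T]$, vectors $f,g$ supported in $I$ satisfy
$$|g^TAf|^2\le\big(2g^TAg+C_1\ell^{-2}|g|^2\big)\big(2f^TAf+C_1\ell^{-2}|f|^2\big). \tag{15}$$

A *cutoff* is a $(2/\ell)$-Lipschitz function $\chi$ from sites to $[0,1]$ that vanishes outside $[\ell,6\ell]$. It acts on vectors by multiplication. Writing vectors and matrices in blocks indexed by sites, we have for any $q$
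$$(\chi q)^TA(\chi q)-q^TA\chi^2q=-\frac12\sum_{k,l}q_k^T\Big[(\chi_k-\chi_l)^2S_{kl}+(\chi_l^2-\chi_k^2)N_{kl}\Big]q_l .$$
Only pairs $k,l\in I$ with $|k-l|\le2$ contribute. So the right side is $O(\ell^{-2}|q|_I^2)$, where $|q|_I$ is the norm of $q$ on $I$. The same holds with $A^T$ in place of $A$. Since $A\iota=0$, we obtain
$$(\chi\iota)^TA(\chi\iota)\le C/\ell . \tag{16}$$
If $A^Tq=-\tau q$ on $I$ for some $\tau\ge0$, we also obtain
$$(\chi q)^TA(\chi q)\le C\ell^{-2}|q|_I^2 . \tag{17}$$

Let $\psi_I$ be the function on the whole line that equals $1$ to the left of site $3\ell$ of $I$, equals $0$ to the right of site $4\ell$, and is linear in between. Then $A\psi_I\iota$ is supported in $[3\ell-2,4\ell+2]$. Choose a cutoff $\chi_1$ that equals $1$ there and vanishes outside $[2\ell+2,5\ell-2]$. Choose a cutoff $\chi_2$ that equals $\psi_I$ on $[2\ell,5\ell]$. For $q$ as in (17), the bounds (15)–(17) give
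$$|q^TA\psi_I\iota|=|(\chi_1q)^TA(\chi_2\iota)|\le C\ell^{-3/2}|q|_I . \tag{18}$$

**Summing over scales.** Let $d_{ij}$ be the vector with $d_{ij}^Tz=x_i-x_j$. The linear system on $\iota^\perp$ is stable, since it has nondegenerate noise and a stationary law. Hence
$$E(x_i-x_j)^2=2\int_0^\infty|\exp(-tA^T)d_{ij}|^2dt\ \ge\ \frac2\pi\int_0^\infty|q(\tau)|^2d\tau, \tag{19}$$
where $q(\tau)=(\tau+A^T)^{-1}d_{ij}$. We used the classical fact that the Laplace transform has norm $\sqrt\pi$ on $L^2(0,\infty)$.

Fix $\tau\in[2000/(n\ell),\ \ell^{-2}]$ and let $r=\lceil1/(\tau\ell^2)\rceil$, so that $r\le n/(1000\ell)$. By Markov's inequality, at least half of the agents $i$ have $r$ quiet windows among the $2r$ nearest windows on each side of their own. Fix such an $i$, and any $j$ with $|i-j|\ge n/4$.

Let $\psi$ be the average of $\psi_I$ over the $r$ windows on the right, minus the average over the $r$ windows on the left. Then $\psi(i)=1$, $\psi(j)=0$ and $|\psi\iota|^2\le Cr\ell$. None of these windows contains $i$ or $j$, so (18) applies to $q=q(\tau)$ in each. By Cauchy–Schwarz,
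$$1=d_{ij}^T\psi\iota=\tau\,q^T\psi\iota+q^TA\psi\iota\le C\big(\tau\sqrt{r\ell}+\ell^{-3/2}r^{-1/2}\big)|q|\le C\sqrt{\tau/\ell}\;|q| .$$
So for each such $\tau$, a constant fraction of the pairs $(i,j)$ have $|q(\tau)|^2\ge c\ell/\tau$. Since $2\delta_{\rm ss}=n^{-2}\sum_{i,j}E(x_i-x_j)^2$, averaging (19) gives $\delta_{\rm ss}\ge c\ell\log(n/(2000\ell))$. This proves the theorem. ∎

## IV. Examples

All graphs here have unit weights and bounded degrees, and $\sigma\le1$. Suppose that $\lambda_k\simeq(k/n)^{2/d_s}$. Then the inequality in (10) holds with exponent $d_s$. For $\lambda_2\le\mu\le1$, the function $\Phi(\mu)$ has order $\mu^{d_s/2-1}$, $\log(2/\mu)$ or $1$, according as $d_s<2$, $d_s=2$ or $d_s>2$. Lemma 6 then gives the order of $D$.

**The line.** The eigenvalues are $2-2\cos(\pi k/n)$ for $0\le k<n$. As $\mu\to0$ with $n^2\mu\to\infty$, the sums in (4) give $\sigma\sim\frac8{3\pi}\mu^{3/2}$ and $D\sim\frac2\pi\mu^{-1/2}$. Hence
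$$\sigma\,D(\sigma)^3\to\frac{64}{3\pi^4}.$$
Halving the disagreement costs eight times the power. The right side of (9) is $O(\mu^{-1/2}\log^2(2n\sqrt\mu))$. Together with Theorem 9, this shows that the best linear local protocol with a sufficiently large constant gain loses a factor between $\log(2n\sigma^{1/3})$ and its square, up to constants.

**The two-dimensional grid.** The eigenvalues are sums of two eigenvalues of the line on $\sqrt n$ nodes. Comparison with an integral gives $\Phi(\mu)=\frac1{4\pi}\log(1/\mu)+O(1)$ for $\lambda_2\le\mu\le1$. The budget in (4) has order $\mu^2$ for $2\lambda_2\le\mu\le1$. Thus
$$D(\sigma)=\frac1{8\pi}\log\frac1\sigma+O(1)\qquad(n^{-2}\le\sigma\le1).$$

Both error terms in (9) are $O(1)$. So for $n^{-2}\le\sigma\le1/10$, the protocol of Corollary 8 attains this value up to an additive $O(\log\log(1/\sigma))$. Theorem 5 with $\kappa=1$ and $\varepsilon=1/\log(1/\sigma)$ gives a lower bound of the same accuracy for all nearest-neighbor protocols with slopes at most one.

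**The complete binary tree.** Deleting the top $j$ levels leaves $2^j$ subtrees, each with spectral gap of order $2^j/n$ [20]. This bounds the eigenvalues from below, and the indicators of the subtrees bound them from above. Hence $\lambda_k\simeq k/n$, and $d_s=2$.

**Summary.** Below each stated range, $D(\sigma)\simeq D(0)$.

| Graph | $D(0)$ | $D(\sigma)$ | Range | With bounded gain |
|---|---|---|---|---|
| Line | $\simeq n$ | $\simeq\sigma^{-1/3}$ | $\sigma\ge n^{-3}$ | Linear protocols lose $\log$ to $\log^2$ |
| $\lambda_k\simeq(k/n)^{2/d_s}$, $1<d_s<2$ | $\simeq n^{2/d_s-1}$ | $\simeq\sigma^{-\frac{2-d_s}{2+d_s}}$ | $\sigma\ge n^{-1-2/d_s}$ | Same order |
| 2D grid | $\simeq\log n$ | $\frac1{8\pi}\log\frac1\sigma+O(1)$ | $\sigma\ge n^{-2}$ | Same leading constant |
| Binary tree | $\simeq\log n$ | $\simeq\log\frac2\sigma$ | $\sigma\ge n^{-2}$ | Same order |
| 3D grid | $\simeq1$ | $\simeq1$ | $\sigma\ge0$ | Protocol (1) has optimal order |

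## V. Formation control with a power budget

Now let the agents have positions $\mathbf p_i\in\mathbb R^d$ and a consistent set of desired offsets. Let $x\in\mathbb R^{nd}$ be the deviation from a fixed configuration in formation. We consider protocols (2) that are invariant under common translations and have a stationary law with finite second moments modulo translations. They may couple different coordinates.

Following [1], performance is measured by
$$\mathrm{Form}=\frac1n\sum_iE|\mathbf p_i-\widehat{\mathbf p}_i|^2,$$
where $\widehat{\mathbf p}$ is the configuration in formation with the same centroid as $\mathbf p$.

**Corollary 10 (The Exact Trade-off for Formations).** *Among such protocols with stiffness at most $L\otimes I_d$ and $\sigma_{\rm ss}\le\sigma$, the infimum of $\mathrm{Form}$ is $d\cdot D(\sigma/d)$. It is approached by linear local protocols of unrestricted gain.*

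*Proof.* Lemmas 2 and 3 hold with the same proofs when $\mathbf 1^\perp$ is replaced by the orthogonal complement of the translations. Each $\lambda_k$ now occurs $d$ times, so the minimum corresponding to (3) is $d\cdot D(\sigma/d)$. For the converse, run the protocol of Theorem 1 in each coordinate with budget $\sigma/d$. ∎

At $\sigma=0$ this is $dK/n$, the continuous-time form of the formation formula of [1]. That paper contrasts the star with the binary tree, giving each link the weight $1/(2\Delta)$. With these weights the star has $n-2$ eigenvalues of order $1/n$, so $D(\sigma)\simeq1/(\sigma+1/n)$. To match the passive tree, the star must therefore produce entropy at a rate of order $d/\log n$ per agent.

## VI. Conclusion

The Kemeny constant is the reversible endpoint of an exact trade-off between disagreement and entropy production. At fixed stiffness this trade-off depends only on the Laplacian spectrum, and it holds for nonlinear protocols with memory.

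Several questions remain. We have not found the exact power of the logarithm on the line under a gain bound, and Theorem 9 covers only linear protocols. We do not know the optimal law with bounded gain on general graphs that violate (10). Finally, our proofs use continuous time, and the exact trade-off for the discrete-time model of [1] is open.
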